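\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Bsf}{\mathsf{B}}\newcommand{\Hsf}{\mathsf{H}}
\newcommand{\Ksf}{\mathsf{K}}\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Nsf}{\mathsf{N}}\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\rsf}{\mathsf{r}}\newcommand{\usf}{\mathsf{u}}
\newcommand{\Ac}{\mathcal{A}}\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\dv}{\mathbf{d}}\newcommand{\yv}{\mathbf{y}}
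\newcommand{\FF}{\mathbb{F}}\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{Caching in Combination Networks: The Memory-Load Region with
Cache-Aided Relays and Users to Within Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server reaches $\Ksf=\binom{\Hsf}{\rsf}$ users through $\Hsf$ relays, and each user is attached to its own set of $\rsf$ relays. When both relays and users have caches, four resources compete: the two cache sizes and the link-loads on the two hops. This paper shows that, for long files, the cut-set bound determines this region to within constant factors. Any tuple satisfying the bound becomes achievable when the second-hop load is multiplied by $1+\epsilon$, and the first-hop load and relay cache size by a large constant that depends only on $\epsilon$. If the constant may depend on $\rsf$, the second-hop load need not grow and the relay caches grow only by $1+\epsilon$. Consequently, for fixed $\rsf$ and small enough caches, the order of the optimal first-hop load is a step function of the second-hop load. It changes only at $\frac{1}{\rsf-1},\ldots,\frac12,1$, where it can drop by a power of $\Hsf$. The approximations extend to decentralized placement and to dense relay networks. Finally, for $\rsf=2$, Maddah-Ali--Niesen placement, no relay caches and at least $\Ksf$ files, the separate relay decoding scheme of Wan, Ji, Piantanida and Tuninetti is shown to be exactly optimal at the minimum second-hop load.
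\end{abstract}

\section{Introduction}
\label{sec:intro}
{\it Caching} moves traffic from the busy hours of a network to its idle hours. In the {\it placement phase} the caches are filled, before any request is known. In the {\it delivery phase} every user asks for a file, and the server supplies what the caches lack. For a server with $\Nsf$ files and a link shared by all users, Maddah-Ali and Niesen showed that coded multicast messages give a gain that grows with the total memory. This holds when the users coordinate their placement (cMAN)~\cite{man} and when they do not (dMAN)~\cite{dman}. The optimal shared-link load is known to within a factor of about two~\cite{yma}.

Much less is known once relays separate the server from the users. The standard test case is the {\it combination network}~\cite{ji}, which has $\Hsf$ relays and one user for every set of $\rsf$ relays. For caches at the users only, the available schemes include network-coded delivery of the MAN messages~\cite{ji,novel}, interference elimination~\cite{bounds}, asymmetric coded placement~\cite{asym} and placement delivery arrays~\cite{pda}. Wan, Ji, Piantanida and Tuninetti~\cite{srds} introduced the {\it Separate Relay Decoding delivery Scheme} (SRDS). It routes each subfile through the relays where it can be combined with the most other subfiles, and a user decodes the signal of each relay on its own. The general optimality guarantees known to us are factors of order $\Hsf/\rsf$ or $1+t/\rsf$, where $t$ is the total user memory measured in libraries~\cite{novel}. Both are unbounded.

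Zewail and Yener~\cite{zy} added caches at the relays. Their scheme has the minimum load on the second hop (relay to user), and its relay caches remove a fixed fraction of each file from the first hop (server to relay). The problem of finding all achievable {\it pairs} of loads is posed in~\cite[Sec.~IV-C]{srds}. The work closest to ours is~\cite{relays}, where relays forward cached content to the users as side information. This lowers the first-hop load and raises the second-hop load, but the best exchange between the two was left open.
{\it This work determines that exchange up to constant factors in the resources.}

\paragraph*{\textbf{Contributions and Paper Organization}}
Section~\ref{sec:model} gives the model and the cut-set bound. Section~\ref{sec:scheme} proposes a scheme in which the relays of a user jointly cancel its interference. The scheme approximates the whole cut-set region with constants independent of $\Hsf$, $\rsf$ and $\Nsf$ (Theorem~\ref{thm:universal}). For fixed $\rsf$ it does so with no loss on the second hop (Theorem~\ref{thm:fixed}), and for small caches we obtain the order of the first-hop load in closed form (Corollary~\ref{cor:stairs}). Section~\ref{sec:extensions} proves two sharp results under MAN placements, including the optimality of SRDS for $\rsf=2$ at the minimum second-hop load. It then treats other topologies. The longer proofs are in the appendices.

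The scheme builds on several known ideas. Indexing subfiles by the caches that hold them comes from~\cite{man} and its multi-access version~\cite{mkr}. Downloading a sum at a reduced rate from nodes that replicate its terms is the idea of communication-efficient gradient coding~\cite{yeabbe}. Our version for coded terms multiplies polynomials as in~\cite{fghk,csa}, and our template is a multilevel code in the sense of~\cite{imai}. We combine these through a placement on several scales, which removes the dependence on $\rsf$. We then show that the server can create the relays' side information during delivery, at a cost that the cut-set bound already requires up to a constant.

\section{System Model and Some Known Results}
\label{sec:model}
Sans-serif letters are system parameters. We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. A binomial coefficient $\binom{a}{b}$ is zero if $b>a$, and $a/0=\infty$ for $a>0$. The number $1$ counts as a power of $4$.

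\subsection{System Model}
The server holds $\Nsf$ independent files $F_1,\ldots,F_\Nsf$, each uniform on $\Bsf$ bits. There are $\Hsf$ relays and $\Ksf=\binom{\Hsf}{\rsf}$ users, where $1\le\rsf\le\Hsf$. User $k$ is attached to the relays in $\Hc_k$, and these sets run over all $\rsf$-subsets of $[\Hsf]$. The users attached to relay $h$ form the set $\Uc_h$. All links are noiseless and do not interfere.

During placement, each relay stores $\Msf_1\Bsf$ bits, and user $k$ stores a string $Z_k$ of $\Msf_2\Bsf$ bits. These are arbitrary functions of the files. We put
\[
\mu_1:=\Msf_1/\Nsf\ge 0,\qquad \mu_2:=\Msf_2/\Nsf\in[0,1).
\]
During delivery, all nodes learn the demand vector $\dv\in[\Nsf]^\Ksf$. Relay $h$ receives a message $X_h$ of at most $\Rsf_1\Bsf$ bits. From $X_h$ and its cache it computes, for each $k\in\Uc_h$, a message $X_{h\to k}$ of at most $\Rsf_2\Bsf$ bits. User $k$ decodes $F_{d_k}$ from $Z_k$ and its $\rsf$ messages.

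The tuple $(\mu_1,\mu_2,\Rsf_1,\Rsf_2)$ is {\it achievable} if, as $\Bsf\to\infty$, these sizes can be met up to $o(\Bsf)$ with vanishing error probability for every $\dv$. The infimum of the achievable $\Rsf_1$ is denoted by $\Rsf_1^\star(\mu_1,\mu_2,\Rsf_2)$. If the files are cut into parts served by different schemes, the four resources add. We ignore roundings of lengths, which cost $o(\Bsf)$.

\subsection{MAN Caching Schemes}
\label{sub:man}
An uncoded placement with {\it profile} $(\lambda_\Wc:\Wc\subseteq[\Ksf])$ cuts each $F_i$ into subfiles $F_{i,\Wc}$ of $\lambda_\Wc\Bsf$ bits, and stores $F_{i,\Wc}$ at exactly the users in $\Wc$. For cMAN, $t=\Ksf\mu_2$ is an integer and the profile is uniform on the sets of size $t$. For dMAN, $\lambda_\Wc=\mu_2^{|\Wc|}(1-\mu_2)^{\Ksf-|\Wc|}$, which results from independent random sampling by the users. In both cases user $k$ can decode from the messages
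\begin{align}
W_\Jc:=\bigoplus_{k'\in\Jc}F_{d_{k'},\Jc\setminus\{k'\}}
\label{eq:man}
\end{align}
with $k\in\Jc\subseteq[\Ksf]$. Under dMAN, the messages needed by one user have $(1-\mu_2)\Bsf$ bits in total, and all messages together have at most $(1-\mu_2)\Bsf/\mu_2$ bits~\cite{dman}.

\subsection{Cut-Set Bound}
For $x\in[0:\Hsf]$ and $\ell\in[0:\rsf]$, the number of users with at most $\ell$ relays outside a given set of $x$ relays is
\[
\Ksf_\ell(x):=\sum_{i=0}^{\ell}\binom{\Hsf-x}{i}\binom{x}{\rsf-i}.
\]
The next bound follows the arguments of~\cite{ji,zy}, with cuts that may cross both hops.

\begin{prop}[Cut-set bound]
\label{prop:cut}
Every achievable tuple satisfies
\begin{align}
\frac{x}{s}\Rsf_1+\ell\,\Rsf_2+x\mu_1+s\mu_2\ge1
\label{eq:cut}
\end{align}
for all $x\in[0:\Hsf]$, $\ell\in[0:\rsf]$ and integers $1\le s\le\min\{\Nsf,\Ksf_\ell(x)\}$.
\end{prop}
\begin{proof}
Take $x$ relays, and $s$ users that each have at most $\ell$ other relays. Let $Z$ collect the caches of these relays and users. If the users request the files of an $s$-set $\Sc$, Fano's inequality gives $H(F_\Sc|Z)\le(x\Rsf_1+s\ell\Rsf_2)\Bsf+o(\Bsf)$. By Han's inequality~\cite[Sec.~17.6]{cover}, the average of $H(F_\Sc|Z)/s$ over $\Sc$ is at least $H(F_{[\Nsf]}|Z)/\Nsf\ge(1-x\mu_1-s\mu_2)\Bsf-o(\Bsf)$.
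\end{proof}
The choice $(x,\ell,s)=(0,\rsf,1)$ gives the minimum second-hop load,
\begin{align}
\Rsf_2\ge(1-\mu_2)/\rsf.
\label{eq:minR2}
\end{align}

\section{Novel Achievable Delivery Scheme}
\label{sec:scheme}
We first serve users without caches from relays with side information.

\begin{defn}
A $(z,\rho,\beta)$ {\it relay code} consists of a block length $n$, maps $\phi_1,\ldots,\phi_\Hsf$ from $n$-bit blocks to strings of at most $zn$ bits, and a delivery procedure with the following property. Let $G_1,\ldots,G_\Ksf$ be any blocks known to the server, and let each relay $h$ know $\phi_h(G_1),\ldots,\phi_h(G_\Ksf)$. Then each user $k$ recovers $G_k$ without error, with at most $\rho n$ bits on each first-hop link and $\beta n$ bits on each second-hop link.
\end{defn}

An $(\Hsf,\rsf)$ maximum distance separable code gives a $(1/\rsf,0,1/\rsf)$ relay code, which we call the {\it MDS code}. Our goal is a much smaller $z$. An example shows the mechanism.

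\subsection{Example for $\rsf=3$}
Take three groups of $m$ relays, each indexed by $\mathbb{Z}_m$, and the $m^2$ users whose relays are $(a,b,a+b)$. Each of them wants one packet. Suppose that this packet is known to the other $3m-3$ relays. The server sends the XOR $V$ of all $m^2$ packets to each of the $3m$ relays. This takes $3m$ packet transmissions, whereas routing takes $m^2$.

A user receives half-packets $y_1,y_2,y_3$ from its relays and outputs $(y_1\oplus y_3,\,y_2\oplus y_3)$. Any two of these relays that know a packet $P=(P',P'')$ can make this output equal $P$, by sending
\[
(P',P'',0),\qquad (P'\oplus P'',0,P'')\qquad\text{or}\qquad (0,P'\oplus P'',P').
\]
Two of the $m^2$ users share at most one relay. Hence every unwanted packet, and also $V$, is known to at least two relays of the user. Each relay sends the XOR of its contributions for $V$ and for all unwanted packets. By linearity the user outputs its own packet. Every second-hop link carries half a packet, however large $m$ is.

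\subsection{General Joint Relay Decoding Scheme}
\label{sub:general}
Fix $\ell\in[0:\rsf-1]$, $p\in[\ell+1]$ and a power $m$ of $4$. Put
\[
D:=\Big\lfloor\log_2\frac{\rsf}{\ell+1}\Big\rfloor,\qquad
\kappa_i:=2^i(\ell+2-p)\quad\text{for } i\in[0:D].
\]
In the example, every relay outside a user stored that user's whole packet. For large $\rsf$ this can waste a factor of order $\rsf$ in memory. When two users differ in many relays, each of these relays needs only a small coded share of the packet. We therefore use shares of relative sizes $1/\kappa_0,\ldots,1/\kappa_D$, and choose the users served together so that few relays need large shares. The following two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lem}[Template]
\label{lem:template}
There are a set $\Omega$ of $\rsf m$ slots, a family $\Cc$ of $\rsf$-subsets of $\Omega$, and sets $\Omega_i(c)\subseteq\Omega\setminus c$ for $c\in\Cc$ and $i\in[0:D]$, such that
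\begin{enumerate}
\item[(a)] $|\Cc|\ge2^{-10\rsf}m^{\rsf-\ell}$;
\item[(b)] for all distinct $c,c'\in\Cc$ there is an $i$ with $|c\cap\Omega_i(c')|\ge p+\kappa_i-1$;
\item[(c)] $\sum_{i=0}^D|\Omega_i(c)|/\kappa_i\le4(\ell+1)(m-1)/\kappa_0$ for all $c\in\Cc$.
\end{enumerate}
\end{lem}

Let $\FF$ be a finite field of characteristic two with distinct elements $\alpha_h$, $h\in[\Hsf]$, and $\xi_{a,b}$, $(a,b)\in[p]\times[\kappa_D]$. A {\it packet} is a $p\times\kappa_D$ array $P$ over $\FF$. For a level $i$, cut every row into consecutive segments of length $\kappa_i$. Each segment defines a polynomial of degree less than $\kappa_i$, whose value at $\xi_{a,b}$ is $P(a,b)$ for all $(a,b)$ in the segment. The {\it level-$i$ share} of relay $h$ lists the values of these polynomials at $\alpha_h$. Its size is $1/\kappa_i$ of a packet.

\begin{lem}[Common decoder]
\label{lem:decoder}
There is a linear map $\Dec$ from $(\FF^{\kappa_D})^\Hsf$ to packets with the following property. Let $i\in[0:D]$, let $\Sc$ be a set of at least $p+\kappa_i-1$ relays, and let $P$ be a packet. Each $h\in\Sc$ can compute from its level-$i$ share of $P$ a vector $\yv_h\in\FF^{\kappa_D}$ such that $\Dec(\yv_1,\ldots,\yv_\Hsf)=P$, where $\yv_h=0$ for $h\notin\Sc$.
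\end{lem}

The map $\Dec$ depends neither on $i$ nor on $\Sc$, so contributions for different packets can be added.

\paragraph*{Step~1 [Block partition and side information]}
A block $G$ consists of packets $G[c,\sigma,w]$. Here $c\in\Cc$, $\sigma$ is one of the $\rsf!$ orderings of $c$, and $w$ is any map from $\Omega\setminus c$ to $[\Hsf]$. There are $|\Cc|\,\rsf!\,\Hsf^{\rsf m-\rsf}$ packets. The string $\phi_h(G)$ contains the level-$i$ share of $G[c,\sigma,w]$ for relay $h$ whenever $h\in w(\Omega_i(c))$. This holds for at most a fraction $|\Omega_i(c)|/\Hsf$ of the maps $w$. By Lemma~\ref{lem:template}(c), the relative size of $\phi_h(G)$ is at most $4(\ell+1)(m-1)/(\kappa_0\Hsf)$.

\paragraph*{Step~2 [Multicast message generation]}
Consider any map $\pi:\Omega\to[\Hsf]$. Call $c\in\Cc$ {\it active} if $\pi$ is injective on $c$. An active $c$ determines the user $k$ with $\Hc_k=\pi(c)$, the ordering $\sigma$ of $c$ by increasing value of $\pi$, and the restriction $w$ of $\pi$ to $\Omega\setminus c$. Put $P_{\pi,c}:=G_k[c,\sigma,w]$. Conversely, $(k,c,\sigma,w)$ determines $\pi$, so each packet of each user arises from exactly one pair $(\pi,c)$. The server sends
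\[
V_\pi:=\sum_{c\text{ active}}P_{\pi,c}
\]
to every relay in $\pi(\Omega)$. A relay receives at most $\rsf m\Hsf^{\rsf m-1}$ packets, that is, at most $m\Hsf^{\rsf-1}/((\rsf-1)!\,|\Cc|)$ blocks.

\paragraph*{Step~3 [Multicast message delivery]}
Let $c$ be active for $\pi$, with user $k$. For any other active $c'$, take $i$ from Lemma~\ref{lem:template}(b). Since $\pi$ is injective on $c$, the set $\pi(c\cap\Omega_i(c'))\subseteq\Hc_k$ has at least $p+\kappa_i-1$ relays. By Step~1 they all hold their level-$i$ shares of $P_{\pi,c'}$. Moreover, all $\rsf\ge p+\kappa_0-1$ relays of $\Hc_k$ know $V_\pi$. So Lemma~\ref{lem:decoder} applies to $V_\pi$ and to each such $P_{\pi,c'}$, with vectors that vanish outside $\Hc_k$. Every relay of $\Hc_k$ sends to user $k$ its vector for $V_\pi$ minus the sum of its vectors for the packets $P_{\pi,c'}$. The user applies $\Dec$ and obtains
\[
V_\pi-\sum_{c'\ne c\text{ active}}P_{\pi,c'}=P_{\pi,c}.
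\]
Each link carries $\kappa_D$ symbols for a packet of $p\kappa_D$ symbols. With Lemma~\ref{lem:template}(a), we have proved the following.

\begin{prop}
\label{prop:code}
For $\ell\in[0:\rsf-1]$, $p\in[\ell+1]$ and every power $m$ of $4$, there is a relay code with
\[
z=\frac{4(\ell+1)}{\ell+2-p}\cdot\frac{m-1}{\Hsf},\qquad
\rho=\frac{2^{10\rsf}\,\Hsf^{\rsf-1}}{(\rsf-1)!\;m^{\rsf-\ell-1}},\qquad
\beta=\frac1p .
\]
\end{prop}

\paragraph*{Step~4 [Supplying the side information]}
The relays can cache their side information, or the server can send it after the demands are known. User caches make the second option cheap, because a single block of a MAN message is wanted by many users.

\begin{lem}
\label{lem:supply}
Let $\theta>0$, $\nu\ge0$ and $S:=\min\{\Nsf,\Ksf,1+\theta/\nu\}$. Given a $(z,\rho,\beta)$ relay code, parts of $(\theta+\nu)\Bsf$ bits of the files can be served with either of the resource tuples
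\[
\text{(i)}\ \ (\theta z,\ \nu,\ \theta\rho,\ \theta\beta),\qquad\qquad
\text{(ii)}\ \ (0,\ \nu,\ \theta\rho+\theta zS,\ \theta\beta).
\]
\end{lem}
\begin{proof}
Let all users cache the same $\nu\Bsf$ bits of each part, and cut the other $\theta\Bsf$ bits into blocks. If relay $h$ caches $\phi_h$ of every block, running the code block by block gives (i). The server can instead send these strings for the requested files, which adds at most $\theta z\min\{\Nsf,\Ksf\}$ to the first-hop load.

If $S=1+\theta/\nu$, use dMAN placement on the parts, with cached fraction $\nu/(\theta+\nu)$. Each user needs $\theta\Bsf$ bits of the messages~\eqref{eq:man}, and these messages have at most $\theta S\Bsf$ bits in total. Cut them into blocks, send $\phi_h$ of every block to relay $h$, and use the code to deliver to each user the blocks it needs. This gives (ii).
\end{proof}

\subsection{Achievable Memory-Load Region}
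The two main theorems are proved in Appendix~\ref{app:main}. They compare the scheme with~\eqref{eq:cut}, which holds for all placements and deliveries, including nonlinear ones.

\begin{thm}
\label{thm:universal}
For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon=2^{O(1/\epsilon)}$ such that the following holds for all $\Hsf$, $\rsf$ and $\Nsf$. If a nonnegative tuple $(\mu_1,\mu_2,\Rsf_1,\Rsf_2)$ satisfies all the inequalities~\eqref{eq:cut}, then
\[
\big(C_\epsilon\mu_1,\ \mu_2,\ C_\epsilon\Rsf_1,\ (1+\epsilon)\Rsf_2\big)\quad\text{is achievable.}
\]
\end{thm}

\begin{thm}
\label{thm:fixed}
For every $\rsf$ and $\epsilon\in(0,1]$ there is a constant $C_{\rsf,\epsilon}$ such that the following holds for all $\Hsf$ and $\Nsf$. If a nonnegative tuple $(\mu_1,\mu_2,\Rsf_1,\Rsf_2)$ satisfies all the inequalities~\eqref{eq:cut}, then
\[
\big((1+\epsilon)\mu_1,\ \mu_2,\ C_{\rsf,\epsilon}\Rsf_1,\ \Rsf_2\big)\quad\text{is achievable.}
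\]
\end{thm}

Without relay caches, neither theorem changes the memory. Theorem~\ref{thm:fixed} then gives the whole curve $\Rsf_2\mapsto\Rsf_1^\star(0,\mu_2,\Rsf_2)$ to within a factor depending only on $\rsf$. The case $\Rsf_1=\Rsf_2$ of Theorem~\ref{thm:universal} gives the max link-load of~\cite{ji,srds} to within an absolute constant.

For small caches the order has a closed form, derived in Appendix~\ref{app:stairs} from the same code and converse.

\begin{cor}
\label{cor:stairs}
Fix $\rsf$, $\ell\in[0:\rsf-1]$ and $\Rsf_2$ with $\frac{1}{\ell+1}\le\Rsf_2<\frac1\ell$. Put $j:=\rsf-\ell$, $T:=\min\{\Nsf,1/\mu_2\}$ and $U:=\min\{\Hsf,1/\mu_1\}$. If $\rsf\mu_1+\mu_2\le(1-\ell\Rsf_2)/2$, then
\begin{align}
\Rsf_1^\star(\mu_1,\mu_2,\Rsf_2)=\Theta\Big(\min\big\{T,\ \Hsf^{\ell/j}\,T^{1-1/j},\ \Hsf^{\ell}\,U^{j-1}\big\}\Big),
\label{eq:stairs}
\end{align}
with constants that depend only on $\rsf$ and $\Rsf_2$.
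\end{cor}

\subsection{Evaluations}
Table~\ref{tab:orders} evaluates~\eqref{eq:stairs} for $\rsf=3$. For any fixed $\rsf$, the step $\ell=\rsf-1$ has order $\min\{T,\Hsf^{\rsf-1}\}$, which the scheme of~\cite{zy} attains when $\Nsf\ge\Ksf$. On this step, small relay caches do not affect the order. Each later step can gain a power of $\Hsf$ for a constant factor in $\Rsf_2$. The transitions are abrupt. For instance, with $\rsf=2$, $\Nsf\ge\Ksf$, $\mu_1=0$ and $\mu_2=1/\Hsf$, the optimal first-hop load is $\Theta(\Hsf)$ at $\Rsf_2=0.99$ and $\Theta(\sqrt{\Hsf})$ at $\Rsf_2=1$.

\begin{table}[ht]
\centering
\caption{Order of $\Rsf_1^\star$ for $\rsf=3$, $\Nsf\ge\Ksf$, fixed $\Rsf_2$ and $\Hsf\to\infty$.}
\label{tab:orders}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\frac13\le\Rsf_2<\frac12$ & $\frac12\le\Rsf_2<1$ & $\Rsf_2\ge1$\\ \hline
$\mu_1=0$, $\mu_2=\Hsf^{-2}$ & $\Hsf^2$ & $\Hsf^{3/2}$ & $\Hsf^{4/3}$\\
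$\mu_1=\Hsf^{-1/2}$, $\mu_2=0$ & $\Hsf^2$ & $\Hsf^{3/2}$ & $\Hsf$\\
$\mu_1>0$ a small constant, $\mu_2=0$ & $\Hsf^2$ & $\Hsf$ & $1$
\end{tabular}
\end{table}

\section{Extensions}
\label{sec:extensions}
When the user placement is prescribed, a finer converse gives sharp constants. We present two such results, proved in Appendix~\ref{app:exact}, and then turn to other topologies.

\subsection{Optimality of Separate Relay Decoding}
SRDS sends $F_{d_k,\Wc}$ through the relays $h\in\Hc_k$ that maximize $|\Wc\cap\Uc_h|$. At the minimum second-hop load, this same maximum limits every delivery scheme.

\begin{thm}
\label{thm:srds}
Let $\mu_1=0$ and $\Nsf\ge\Ksf$. Fix an uncoded placement whose profile satisfies $\sum_{\Wc\ni k}\lambda_\Wc=\mu_2$ for all $k$. Every delivery scheme with $\Rsf_2=(1-\mu_2)/\rsf$ has
\begin{align}
\Rsf_1\ge\frac1\Hsf\sum_{k\in[\Ksf]}\ \sum_{\Wc\not\ni k}\frac{\lambda_\Wc}{1+\max_{h\in\Hc_k}|\Wc\cap\Uc_h|}.
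\label{eq:srds}
\end{align}
For $\rsf=2$ and cMAN placement, SRDS has this second-hop load and attains~\eqref{eq:srds} with equality.
\end{thm}

Thus the load in~\cite[Theorem~1]{srds} is an endpoint of the optimal tradeoff under cMAN placement. For $\Hsf=4$ and $\rsf=t=2$, the right side of~\eqref{eq:srds} is $7/15$, the value obtained in~\cite[Sec.~III-A]{srds}.

\subsection{Decentralized Combination Networks}
In Lemma~\ref{lem:supply}, a user stores either a portion common to all users or a random sample. Neither depends on its identity or on its relays. Hence Theorems~\ref{thm:universal} and~\ref{thm:fixed} and Corollary~\ref{cor:stairs} also hold with decentralized user placement. For dMAN placement and many relays, the leading constant can be found as well.

\begin{thm}
\label{thm:decentralized}
Fix $\rsf\ge2$ and $\Rsf_2\in[1/\rsf,1)$, and let $\mu_1=0$ and $\Nsf\ge\Ksf$. As $\mu_2\to0$ and $\Hsf\mu_2\to\infty$, the least first-hop load under dMAN placement is
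\[
(1+o(1))\,\frac{1-\Rsf_2}{(\rsf-1)\,\mu_2}.
\]
\end{thm}

\subsection{General Relay Networks}
Now let there be any number $\Ksf$ of users, each attached to $\rsf$ relays, with at most $\usf$ users on the same set of relays. The {\it density} of the network is $\tau:=\Ksf/\big(\usf\binom{\Hsf}{\rsf}\big)$. Redefine $\Ksf_\ell(x)$ as the maximum, over all sets of $x$ relays, of the number of users with at most $\ell$ relays outside the set. The next result is proved in Appendix~\ref{app:general}.

\begin{thm}
\label{thm:general}
For such a network, Proposition~\ref{prop:cut} holds unchanged, Theorem~\ref{thm:universal} holds with the constant $C_\epsilon\tau^{-4/(\epsilon\rsf)}$, and Theorem~\ref{thm:fixed} holds with the constant $C_{\rsf,\epsilon}/\tau$.
\end{thm}

The first constant stays bounded even if the density is exponentially small in $\rsf$. For example, if the relays form $\rsf$ equal groups and there is one user for each choice of one relay per group, then $\tau\ge\rsf!/\rsf^\rsf\ge e^{-\rsf}$.

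\section{Conclusions}
The cut-set bound describes the memory-load region of combination networks with cache-aided relays and users up to constant factors. For fixed $\rsf$ and small caches, the order of the first-hop load depends on the second-hop load only through $\lceil1/\Rsf_2\rceil$, the number of links needed to carry one file. Our constants are large and were not optimized, and the scheme needs very long files. It remains open whether the factor $1+\epsilon$ in Theorem~\ref{thm:fixed} can be removed, and whether a constant gap holds for sparse topologies.

\appendices

\section{Proof of Lemmas~\ref{lem:template} and~\ref{lem:decoder}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
For $i\in[0:D]$ let $n_i:=\max\{1,m4^{i-D}\}$. Put $m_0:=n_0$ and $m_i:=n_i/n_{i-1}\in\{1,4\}$ for $i\ge1$. The alphabet $\Ac:=[m_0]\times\cdots\times[m_D]$ has $m$ letters. Let $\Cc_i\subseteq[m_i]^\rsf$ be maximal among codes whose distinct words have Hamming distance at least $2^i(\ell+1)$. Regard $\Cc:=\Cc_0\times\cdots\times\Cc_D$ as a subset of $\Ac^\rsf$. Put $\Omega:=[\rsf]\times\Ac$, and identify a word $c$ with the set $\{(v,c_v):v\in[\rsf]\}$. Let $\Omega_i(c)$ consist of the slots $(v,a)$ such that $a\ne c_v$ but $a$ agrees with $c_v$ in all components of index greater than $i$.

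(a) By maximality, the balls of radius $2^i(\ell+1)-1$ around the words of $\Cc_i$ cover $[m_i]^\rsf$. For $i=0$ a ball has at most $\binom{\rsf}{\ell}m_0^\ell$ words, so $|\Cc_0|\ge2^{-\rsf}m_0^{\rsf-\ell}$. For $i\ge1$ the radius is less than $\omega\rsf$, where $\omega:=2^{i-D}\le1$. A ball then has at most
\[
\sum_{e'\le\omega\rsf}\binom{\rsf}{e'}3^{e'}\le(3/\omega)^{\omega\rsf}(1+\omega)^\rsf\le(3e/\omega)^{\omega\rsf}
\]
words. Since $\sum_{a\ge0}2^{-a}(a+\log_2 3e)=2+2\log_23e<9$, the product of these volumes over $i\ge1$ is at most $2^{9\rsf}$. Therefore $|\Cc|\ge2^{-10\rsf}m_0^{\rsf-\ell}(m/m_0)^\rsf\ge2^{-10\rsf}m^{\rsf-\ell}$.

(b) Let $i$ be the largest index for which $c$ and $c'$ have different words in $\Cc_i$. These words differ in at least $2^i(\ell+1)$ coordinates $v$, and each such $v$ has $(v,c_v)\in\Omega_i(c')$. Finally, $2^i(\ell+1)=2^i(p-1)+\kappa_i\ge p+\kappa_i-1$.

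(c) We have $|\Omega_i(c)|=\rsf(n_i-1)\le\rsf(m-1)4^{i-D}$ and $2^D>\rsf/(2\ell+2)$. Hence
\[
\sum_{i=0}^D\frac{|\Omega_i(c)|}{\kappa_i}\le\frac{\rsf(m-1)}{\kappa_04^D}\sum_{i=0}^D2^i\le\frac{2\rsf(m-1)}{\kappa_02^D}\le\frac{4(\ell+1)(m-1)}{\kappa_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Let $g_{a,b}$ be the polynomial of degree less than $p$ that equals $1$ at $\xi_{a,b}$ and $0$ at $\xi_{a',b}$ for $a'\ne a$. Define
\[
\Dec(\yv_1,\ldots,\yv_\Hsf)(a,b):=\sum_{h\in[\Hsf]}g_{a,b}(\alpha_h)\,\yv_h(b).
\]
Given $i$, $\Sc$ and $P$, let $f_{a,b}$ be the polynomial of the level-$i$ segment containing $(a,b)$. Let $(L_h:h\in\Sc)$ be the Lagrange basis for the points $(\alpha_h:h\in\Sc)$. Relay $h\in\Sc$ computes from its share
\[
\yv_h(b):=\sum_{a'\in[p]}L_h(\xi_{a',b})\,f_{a',b}(\alpha_h).
\]
The product $g_{a,b}f_{a',b}$ has degree at most $p+\kappa_i-2<|\Sc|$, so Lagrange interpolation reproduces it. Entry $(a,b)$ of the output is therefore
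\[
\sum_{a'\in[p]}\sum_{h\in\Sc}L_h(\xi_{a',b})\,(g_{a,b}f_{a',b})(\alpha_h)
=\sum_{a'\in[p]}g_{a,b}(\xi_{a',b})\,f_{a',b}(\xi_{a',b})=P(a,b).\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:universal} and~\ref{thm:fixed}}
\label{app:main}
Throughout, $\ell\in[0:\rsf-1]$ and $j:=\rsf-\ell$. We first match a relay code to a cut of $x$ relays, and then choose the cut.

\begin{lem}
\label{lem:matched}
For $x\in[j:\Hsf]$ we have
\begin{align}
\Ksf_\ell(x)\ge e^{-2\rsf}\,x^j\,\Hsf^\ell/\rsf!.
\label{eq:count}
\end{align}
For such $x$, any $p\in[\ell+1]$ and any real $\Lambda>0$, there is a relay code with
\begin{align}
z\le\frac{32(\ell+1)}{\ell+2-p}\cdot\frac{\Lambda}{x+1},\qquad
\rho\le2^{14\rsf}\Lambda^{1-j}\,\frac{\Ksf_\ell(x)}{x},\qquad\beta=\frac1p.
\label{eq:matched}
\end{align}
\end{lem}
\begin{proof}
Count the pairs formed by a $j$-subset of the $x$ relays and a user attached to all of it. This gives $\binom{x}{j}\binom{\Hsf-j}{\ell}\le\binom{\rsf}{j}\Ksf_\ell(x)$. In terms of falling factorials, $\Ksf_\ell(x)\ge(x)_j(\Hsf-j)_\ell/\rsf!$. Now $(\Hsf-j)_\ell\ge(\Hsf)_\rsf/\Hsf^j$, and $(n)_k\ge(n/e)^k$ for $n\ge k$. This proves~\eqref{eq:count}.

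Apply Proposition~\ref{prop:code} with the least power $m$ of $4$ such that $m\ge\Lambda\Hsf/x$. Then $m-1\le4\Lambda\Hsf/x\le8\Lambda\Hsf/(x+1)$, which bounds $z$. Also $\rho\le2^{10\rsf}\rsf\,\Lambda^{1-j}x^{j-1}\Hsf^\ell/\rsf!$. Now use~\eqref{eq:count} and $\rsf e^{2\rsf}\le2^{4\rsf}$.
\end{proof}

\begin{lem}
\label{lem:choice}
Let $(\mu_1,\mu_2,\Rsf_1,\Rsf_2)$ satisfy~\eqref{eq:cut}. Let $x_0\in\{0,j\}$ and suppose that $\delta:=1-\ell\Rsf_2-x_0\mu_1-\mu_2>0$. Put $s^*:=\min\{\Nsf,\Ksf,1+\lfloor\delta/(3\mu_2)\rfloor\}$. Then some $x\in[j-1:\Hsf-1]$ satisfies $\delta\Ksf_\ell(x)\le3x\Rsf_1$ and at least one of
\[
\text{(A)}\ \ (x+1-x_0)\mu_1>\delta/3,\qquad\qquad
\text{(B)}\ \ \delta s^*\le3(x+1)\Rsf_1.
\]
\end{lem}
\begin{proof}
Suppose $y\in[j:\Hsf]$ and $(y-x_0)\mu_1\le\delta/3$. With $s=\min\{s^*,\Ksf_\ell(y)\}\ge1$, the bound~\eqref{eq:cut} gives
\begin{align}
\frac{y}{s}\Rsf_1\ge\delta-(y-x_0)\mu_1-(s-1)\mu_2\ge\frac\delta3.
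\label{eq:third}
\end{align}
Let $x+1$ be the least $y\in[j:\Hsf]$ with $(y-x_0)\mu_1>\delta/3$ or $\Ksf_\ell(y)\ge s^*$. It exists because $\Ksf_\ell(\Hsf)=\Ksf$. If (A) fails, then~\eqref{eq:third} at $y=x+1$ gives (B). If $x=j-1$, then $\Ksf_\ell(x)=0$. Otherwise, by minimality,~\eqref{eq:third} applies at $y=x$ with $s=\Ksf_\ell(x)$.
\end{proof}

In case (A) the relays will cache their side information, and in case (B) the server will send it. We shall use $1+\lfloor v\rfloor\ge(1+v)/2$ for $v\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $\eta:=\epsilon/4$, $\theta:=1-\mu_2$, $\nu:=\mu_2$ and
\[
\ell:=\lfloor(1-\eta)\theta/\Rsf_2\rfloor,\qquad p:=\lceil(1-\eta)(\ell+1)\rceil,\qquad\Lambda:=2^{14/\eta}.
\]
By~\eqref{eq:minR2}, $\ell\le(1-\eta)\rsf$. Thus $j\ge\eta\rsf>0$ and $\Lambda^j\ge2^{14\rsf}$. Also $\ell+2-p\ge\eta(\ell+1)$, and
\[
\theta/p\le(1-\eta)^{-2}\Rsf_2\le(1+\epsilon)\Rsf_2.
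\]
Take $x$ from Lemma~\ref{lem:choice} with $x_0=0$, for which $\delta=\theta-\ell\Rsf_2\ge\eta\theta$. Use the code~\eqref{eq:matched} if $x\ge j$. If $x=j-1$, use the MDS code, which has $z=1/\rsf\le1/(x+1)$. In both cases
\[
z\le\frac{32\Lambda}{\eta(x+1)},\qquad\theta\rho\le\frac{3\Lambda}{\eta}\Rsf_1,\qquad\theta\beta\le(1+\epsilon)\Rsf_2.
\]
In case (A), $\theta/(x+1)\le3\mu_1/\eta$. Hence $\theta z\le96\Lambda\eta^{-2}\mu_1$, and we apply Lemma~\ref{lem:supply}(i). In case (B), $\theta s^*/(x+1)\le3\Rsf_1/\eta$ and $S\le6s^*/\eta$. Hence $\theta zS\le576\Lambda\eta^{-3}\Rsf_1$, and we apply Lemma~\ref{lem:supply}(ii). The theorem follows with $C_\epsilon=579\Lambda\eta^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $\Delta:=1-\rsf\mu_1-\mu_2$ and $\gamma:=\Rsf_2-\mu_1$. If $\Delta\le0$, the MDS code in Lemma~\ref{lem:supply}(i), with $\theta=1-\mu_2$ and $\nu=\mu_2$, suffices by~\eqref{eq:minR2}. Otherwise~\eqref{eq:minR2} gives $\rsf\gamma\ge\Delta>0$.

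{\it Splitting the files.} Let
\[
\delta_\ell:=\Delta-\ell\gamma=1-\ell\Rsf_2-(\rsf-\ell)\mu_1-\mu_2,
\]
and let $q\in[0:\rsf-1]$ be the largest index with $\delta_q>0$. Then $\delta_q\le\gamma$. Put $\theta_q:=(q+1)\delta_q$ and $\theta_{q-1}:=q(\gamma-\delta_q)$, and discard the index $q-1$ if $\theta_{q-1}=0$. Over the one or two remaining indices,
\[
\sum_\ell\theta_\ell=\Delta,\qquad\sum_\ell\frac{\theta_\ell}{\ell+1}\le\gamma,\qquad\theta_\ell\le\rsf\delta_\ell.
\]
Divide $\mu_2$ equally among these indices, so that each gets $\nu\ge\mu_2/2$. Cut every file into a part of relative length $\rsf\mu_1$ and a part of relative length $\theta_\ell+\nu$ for each index. The MDS code serves the first part with resources $(\mu_1,0,0,\mu_1)$. It remains to serve part $\ell$ with relay memory $\epsilon\mu_1/2$, user memory $\nu$, second-hop load $\theta_\ell/(\ell+1)$ and first-hop load at most a constant times $\Rsf_1$.

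{\it Serving part $\ell$.} Take $x$ from Lemma~\ref{lem:choice} with $x_0=j$, for which $\delta=\delta_\ell$. If $x\ge j$, use the code~\eqref{eq:matched} with $p=\ell+1$ and $\Lambda:=\epsilon/(192\rsf^2)$. It has $z\le\epsilon/(6\rsf(x+1))$. If $x=j-1$, use the MDS code. In both cases
\[
z\le\frac1{x+1},\qquad\theta_\ell\rho\le3\rsf\,2^{14\rsf}\Lambda^{1-\rsf}\Rsf_1,\qquad\beta\le\frac1{\ell+1}.
\]
Case (A) forces $x\ge j$. Then $\theta_\ell z\le\epsilon\delta_\ell/(6(x+1))\le\epsilon\mu_1/2$, and we apply Lemma~\ref{lem:supply}(i). In case (B), $1+\theta_\ell/\nu\le6\rsf(1+\delta_\ell/(3\mu_2))$, so $S\le12\rsf s^*$. Then $\theta_\ell zS\le12\rsf^2\delta_\ell s^*/(x+1)\le36\rsf^2\Rsf_1$, and we apply Lemma~\ref{lem:supply}(ii). Adding the parts proves the theorem with $C_{\rsf,\epsilon}=6\rsf\,2^{14\rsf}\Lambda^{1-\rsf}+72\rsf^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:stairs}}
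\label{app:stairs}
Let $\Delta:=1-\ell\Rsf_2\in(0,1]$ and $y:=\max\{1,\min\{U,(T/\Hsf^\ell)^{1/j}\}\}\in[1,U]$. The minimum in~\eqref{eq:stairs} equals $T$ if $T\le\Hsf^\ell$, and equals $\Hsf^\ell y^{j-1}$ otherwise. In both cases it is $\min\{T,y^j\Hsf^\ell\}/y$.

{\it Converse.} Take $x:=\max\{j,\lfloor\Delta y/8\rfloor\}\le\Hsf$ and $s:=\min\{\Ksf_\ell(x),\lceil\Delta T/8\rceil\}\le\Nsf$. Then $x\mu_1+s\mu_2\le\rsf\mu_1+\mu_2+\Delta/4\le3\Delta/4$, so~\eqref{eq:cut} gives $\Rsf_1\ge\Delta s/(4x)$. Since $\Delta y/16\le x\le\rsf y$, the lower bound follows from~\eqref{eq:count}.

{\it Achievability.} Use Lemma~\ref{lem:supply} with $\theta=1-\mu_2$ and $\nu=\mu_2$, so that $S\le T$. If $T\le\Hsf^\ell$, the MDS code in (ii) gives $\Rsf_1\le T/\rsf$. Otherwise use Proposition~\ref{prop:code} with $p=\ell+1$ and the least power $m$ of $4$ such that $m\ge\Hsf/(16\rsf y)$. Then $\beta\le\Rsf_2$, $\rho=O(\Hsf^\ell y^{j-1})$ and $z\le1/y$. Moreover, $z=0$ if $y=\Hsf$. If $y=U$, it follows that $z\le\mu_1$, and (i) applies. If $y<U$, then $zS\le T/y=\Hsf^\ell y^{j-1}$, and (ii) applies.\hfill$\square$

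\section{Proof of Theorems~\ref{thm:srds} and~\ref{thm:decentralized}}
\label{app:exact}
Let $\psi$ be a nondecreasing submodular function on the subsets of a finite set $\Ec$, with $\psi(\emptyset)=0$. Its polymatroid $\Pc(\psi)$ consists of the nonnegative vectors $a$ with $\sum_{\Wc\in\Tc}a(\Wc)\le\psi(\Tc)$ for all $\Tc\subseteq\Ec$. We use two standard facts~\cite[Ch.~44]{schrijver}: some vector of $\Pc(\psi)$ has total weight $\psi(\Ec)$, and $\Pc(\psi+\psi')=\Pc(\psi)+\Pc(\psi')$.

Fix distinct demands. For a user $k$, let $\Ec_k:=\{\Wc\subseteq[\Ksf]:k\notin\Wc\}$. For $\Tc\subseteq\Ec_k$ write $F_\Tc:=(F_{d_k,\Wc}:\Wc\in\Tc)$. For $\Qc\subseteq\Hc_k$ let $Y_\Qc:=(X_{h\to k}:h\in\Qc)$ and
\[
\psi_{k,\Qc}(\Tc):=\lim_{\Bsf\to\infty}\frac1\Bsf\,I\big(Y_\Qc;F_\Tc\,\big|\,F_{\Ec_k\setminus\Tc},Z_k\big),
\]
along a subsequence on which all these limits exist. Up to a term that does not depend on $\Tc$, the mutual information equals $H(Y_\Qc|F_{\Ec_k\setminus\Tc},Z_k)$, so it is nondecreasing. Up to another such term it equals $H(F_\Tc)+H(F_{\Ec_k\setminus\Tc}|Y_\Qc,Z_k)$, so it is submodular.

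\begin{lem}
\label{lem:order}
Let $\Uc_\Qc$ be the set of users attached to all relays of a nonempty set $\Qc$. If $a_k\in\Pc(\psi_{k,\Qc})$ for each $k\in\Uc_\Qc$, then
\[
|\Qc|\,\Rsf_1\ge\sum_{k\in\Uc_\Qc}\ \sum_{\Wc\in\Ec_k}\frac{a_k(\Wc)}{1+|\Wc\cap\Uc_\Qc|}.
\]
\end{lem}
\begin{proof}
As in the shared-link converse of~\cite{uncoded}, we average over orderings $k_1,k_2,\ldots$ of the users, here those of $\Uc_\Qc$. With $X_\Qc:=(X_h:h\in\Qc)$, the chain rule gives
\[
H(X_\Qc)\ge\sum_iI\big(X_\Qc;F_{d_{k_i}}\,\big|\,Z_{k_1},\ldots,Z_{k_i},F_{d_{k_1}},\ldots,F_{d_{k_{i-1}}}\big).
\]
In term $i$, the unknown subfiles of $F_{d_{k_i}}$ are those indexed by $\Tc_i:=\{\Wc:k_1,\ldots,k_i\notin\Wc\}$. The conditioning consists of $Z_{k_i}$, $F_{\Ec_{k_i}\setminus\Tc_i}$ and further subfiles. The latter are independent of all the subfiles just named, so dropping them cannot increase the term. Since the relays have no caches, $Y_\Qc$ is a function of $X_\Qc$. Therefore
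\[
|\Qc|\,\Rsf_1\ge\sum_i\psi_{k_i,\Qc}(\Tc_i)\ge\sum_i\sum_{\Wc\in\Tc_i}a_{k_i}(\Wc).
\]
In a uniformly random ordering, $k$ precedes all of $\Wc\cap\Uc_\Qc$ with probability $1/(1+|\Wc\cap\Uc_\Qc|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srds}]
User $k$ receives at most $(1-\mu_2)\Bsf+o(\Bsf)$ bits, and decodes the $(1-\mu_2)\Bsf$ bits of $F_{\Ec_k}$, which are independent of $Z_k$. Hence $H(Y_{\Hc_k}|F_{\Ec_k},Z_k)=o(\Bsf)$. By subadditivity and Fano's inequality, every $\Tc\subseteq\Ec_k$ satisfies
\[
\sum_{h\in\Hc_k}\psi_{k,\{h\}}(\Tc)=\lim\frac1\Bsf\sum_{h\in\Hc_k}H\big(X_{h\to k}\big|F_{\Ec_k\setminus\Tc},Z_k\big)\ge\psi_{k,\Hc_k}(\Tc)=\sum_{\Wc\in\Tc}\lambda_\Wc.
\]
So $(\lambda_\Wc:\Wc\in\Ec_k)$ lies in $\Pc(\sum_h\psi_{k,\{h\}})$. It is therefore a sum $\sum_{h\in\Hc_k}a_{k,h}$ with $a_{k,h}\in\Pc(\psi_{k,\{h\}})$. Apply Lemma~\ref{lem:order} to each $\Qc=\{h\}$ and add the results. Replacing each denominator by its maximum over $h\in\Hc_k$ gives~\eqref{eq:srds}.

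For $\rsf=2$ and cMAN placement, the terms of each SRDS message have equal lengths~\cite[App.~B]{srds}. Every bit of $F_{d_k,\Wc}$ is thus sent once, in a sum of $1+\max_{h\in\Hc_k}|\Wc\cap\Uc_h|$ requested bits. By symmetry all relays have the same load, which is the right side of~\eqref{eq:srds}. Each user receives $(1-\mu_2)\Bsf$ bits, half from each of its relays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decentralized}]
For the converse, take $|\Qc|=\rsf-1$, so that $n:=|\Uc_\Qc|=\Hsf-\rsf+1$ and $n\mu_2\to\infty$. Each $k\in\Uc_\Qc$ has one other link, so $\psi_{k,\Qc}(\Ec_k)\ge1-\mu_2-\Rsf_2$. Choose $a_k\in\Pc(\psi_{k,\Qc})$ of total weight $\psi_{k,\Qc}(\Ec_k)$. Note that $a_k(\Wc)\le\psi_{k,\Qc}(\{\Wc\})\le\lambda_\Wc$. By Chebyshev's inequality, the sets $\Wc$ with $|\Wc\cap\Uc_\Qc|>n\mu_2+(n\mu_2)^{2/3}$ have total $\lambda$-weight $o(1)$. Lemma~\ref{lem:order} now gives
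\[
(\rsf-1)\Rsf_1\ge n\cdot\frac{1-\Rsf_2-o(1)}{(1+o(1))\,n\mu_2}.
\]

For achievability, put $\omega:=\rsf(1-\Rsf_2)/(\rsf-1)\in(0,1]$. Deliver the dMAN messages as in the proof of Lemma~\ref{lem:supply}(ii). For a fraction $\omega$ of each message use the MDS code, at first-hop load at most $\omega/(\rsf\mu_2)$. For the rest use Proposition~\ref{prop:code} with $\ell=0$, $p=1$ and the least power $m$ of $4$ such that $m\ge\Hsf\mu_2^{1/\rsf}$. This costs at most $\rho+z/\mu_2=O(\mu_2^{1/\rsf-1})=o(1/\mu_2)$. The second-hop load is at most $\omega/\rsf+1-\omega=\Rsf_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}
The proofs of Proposition~\ref{prop:cut} and of Lemmas~\ref{lem:supply} and~\ref{lem:choice} apply unchanged, as does the MDS code. Split the users into $\usf$ groups, each with distinct relay sets. Run the code of Proposition~\ref{prop:code} once per group, with all-zero blocks for the absent users. The maps $\phi_h$ are the same in all runs, so $z$ and $\beta$ do not change, and $\rho$ is multiplied by $\usf$.

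Averaging over all sets of $x$ relays shows that the new $\Ksf_\ell(x)$ is at least $\tau\usf$ times its value for the combination network. Hence~\eqref{eq:matched} holds with an extra factor $1/\tau$ in the bound on $\rho$. In the proof of Theorem~\ref{thm:fixed}, this multiplies the constant by at most $1/\tau$. In the proof of Theorem~\ref{thm:universal}, take $\Lambda:=2^{14/\eta}\tau^{-1/(\eta\rsf)}$. Then $\Lambda^j\ge2^{14\rsf}/\tau$, and the remaining steps are the same.\hfill$\square$

\end{document}
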